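\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cT}{\mathcal T}
\newcommand{\cL}{\mathcal L}
\newcommand{\cR}{\mathcal R}
\newcommand{\cA}{\mathcal A}

\title{\bf Unequally Impatient Lobbyists in Linear Quadratic Stochastic Differential Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two lobbyists control the drift of a linear diffusion. One maximizes a quadratic payoff and the other minimizes it. Each has her own discount function, and neither can commit. The running state weight is nonnegative, the terminal weight is positive definite, and lobbying is no more expensive for the minimizer than for the maximizer. For $C^2$ discount functions with different short-run rates, we give a necessary and sufficient condition for a linear closed-loop equilibrium to exist in all such games: in every dimension, on every finite horizon, and for all bounded time-dependent coefficients. The condition requires two scalar renewal kernels, attached to a third function on the line through the two discount functions, to be nonnegative. With one state variable, the exact condition is that the minimizer put at least as much weight on every future date. With two state variables, that is no longer enough.
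\end{abstract}

\noindent{\bf Keywords.} Time inconsistency, heterogeneous discounting, nonzero-sum differential game, equilibrium Riccati equation, renewal equation

\medskip
\noindent{\bf AMS 2020 Mathematics Subject Classification.} 91A15, 91A23, 49N70, 45D05

\section{Introduction}

An agent whose discount rate depends on the delay ranks plans differently as time passes. Without commitment, she has to treat her later selves as other players. When two such agents are in conflict, there is no reason to expect them to have the same bias. Even if one side's gain at each date is exactly the other side's loss, they then disagree about the present value of the transfer, and the game ceases to be zero-sum.

Lazrak, Wang and Yong (2023) study a scalar lobbying game between a proponent and an opponent of a project who share one present-biased discount function. They construct an equilibrium when lobbying is no more expensive for the opponent. Their construction depends on a reduction to a single equilibrium Riccati equation, and they close by asking for a theory in which the two players discount differently.

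This paper determines when such a theory is possible. We keep their cost condition and allow any number of state variables and time-dependent coefficients. We call a pair $(\alpha_1,\alpha_2)$ of discount functions, for the proponent and the opponent respectively, \emph{viable} if every game of this kind has a linear closed-loop equilibrium. Suppose that both functions are $C^2$ and that their short-run discount rates differ. Our main result, Theorem~\ref{thm:main}, says that the pair is viable if and only if, for some $\mu\ge0$, the function
\[
g=\tfrac12(\alpha_1+\alpha_2)-\mu(\alpha_2-\alpha_1)
\]
satisfies
\[
g'=g'(0)g+k*g,\qquad \alpha_2-\alpha_1=\chi*g,\qquad\text{with }k\ge0,\ \chi\ge0 .
\]
The global solvability of a whole class of coupled, nonlocal matrix Riccati equations is thus decided by two linear scalar Volterra equations with one parameter.

The answer depends on the dimension. With one state variable, the exact condition is $\alpha_1\le\alpha_2$ (Theorem~\ref{thm:scalar}). Now give both players the discount function $\lambda e^{-\rho\tau}+(1-\lambda)e^{-\gamma\tau}$, $\gamma>\rho$, of Lazrak, Wang and Yong, and make the proponent less patient by changing one parameter. Lowering her $\lambda$ or raising her $\rho$ preserves existence in every dimension. Raising her $\gamma$, by any amount, preserves it in dimension one but destroys it for some two-dimensional game (Proposition~\ref{prop:families}).

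The sufficiency of the criterion comes from an invariant cone for the two value matrices. For necessity, we show that short lobbying campaigns that link two issues can transfer the value of one issue to the other. This forces a positivity property on an extremal ratio taken over games of all dimensions, and that ratio is the number $\mu$.

\medskip
{\it Discussion of the literature.} Consistent planning goes back to Strotz (1956), and its formulation by spike variations to Ekeland and Lazrak (2006); see also Bj\"ork, Khapko and Murgoci (2017). For one agent with nonnegative, monotone weights, Yong (2017) solved the equilibrium Riccati equation globally. Ma and Wang (2024) gave a direct proof that uses a Volterra form of the equation and differentiates along the diagonal. We use both devices, which also appear in the scalar analysis of Lazrak, Wang and Yong (2023), the work closest to ours. The estimates in these papers rest on the sign of the running payoff. With different discount functions and several state variables, that sign is lost.

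For time-consistent nonzero-sum games, Sun and Yong (2019) reduce closed-loop equilibria to coupled Riccati equations. Sufficient conditions for global solvability in the deterministic case are given by Papavassilopoulos and Cruz (1979) and by Freiling, Jank and Abou-Kandil (1996). L\"u, Ma and Wang (2026a) obtain global results for the equilibrium Riccati equation of a Stackelberg game. L\"u, Ma and Wang (2026b) ask a question of the same type as ours for a single agent with nonlinear, possibly degenerate dynamics, and find that only multiplicative discounting gives a unique continuous equilibrium for all data. That unequal patience changes the nature of a zero-sum interaction is familiar from the repeated games of Lehrer and Pauzner (1999).

The inequality $k\ge0$ is a continuous-time form of the pure altruism representation of S\'aez-Mart\'i and Weibull (2005). Our Lemma~\ref{lem:kaluza} is a continuous version of the sign theorems of Kaluza (1928) and Jurkat (1954). For comparisons of patience through discount weights and their ratios, see Beno\^it and Ok (2007) and Quah and Strulovici (2013). We know of no earlier characterization of the pairs of discount functions for which these games have equilibria.

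\section{The model}

Let $W$ be a one-dimensional Brownian motion with augmented natural filtration $\mathbb F$. For a symmetric matrix $M$ we write $M[x]=\langle Mx,x\rangle$. Inequalities between symmetric matrices are those of quadratic forms.

\medskip
\noindent{\bf Objectives and policies.} Starting from $(t,x)\in[0,T)\times\R^n$, the state follows
\[
dX=(AX+B_1u_1+B_2u_2)\,ds+CX\,dW,\qquad X(t)=x .
\]
The controls are square integrable and $\mathbb F$-progressively measurable. For $i=1,2$, let
\[
J_i=\E\Big\{\alpha_i(T-t)\,G[X(T)]+\int_t^T\alpha_i(s-t)\big(Q[X]-|u_1|^2+|u_2|^2\big)\,ds\Big\}.
\]
Player 1, the proponent, maximizes $J_1$. Player 2, the opponent, minimizes $J_2$.

A \emph{game} consists of a horizon $T<\infty$, a dimension $n$, a symmetric matrix $G>0$, and bounded measurable deterministic matrix functions $A,B_1,B_2,C,Q$ on $[0,T]$, with $Q$ symmetric and $Q\ge0$. Put $N_i=B_iB_i^\top$. The game is \emph{admissible} if
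\begin{equation}\label{cost}
N_1(s)\le N_2(s),\qquad s\in[0,T].
\end{equation}
Uniformly positive definite control weights can be absorbed into $B_1$ and $B_2$. The model of Lazrak, Wang and Yong (2023) has $n=1$, $A=Q=0$, constant $C$, $G=B_1=1$ and $B_2=R^{-1/2}$. There, \eqref{cost} is their assumption $R\le1$.

\begin{definition}[\bf Equilibrium closed-loop strategies]
Let $\Theta=(\Theta_1,\Theta_2)$ be a pair of bounded measurable deterministic matrix functions. Let $J_i^0$ be the value of $J_i$ under $u_1=\Theta_1X$, $u_2=\Theta_2X$. Let $J_i^\varepsilon$ be its value when Player $i$ uses a control $u$ on $[t,t+\varepsilon)$ and both feedback rules are otherwise kept. We call $\Theta$ an \emph{equilibrium} if, for every $(t,x)$ and every such $u$,
\[
\limsup_{\varepsilon\downarrow0}\frac{J_1^\varepsilon-J_1^0}{\varepsilon}\le0,\qquad
\liminf_{\varepsilon\downarrow0}\frac{J_2^\varepsilon-J_2^0}{\varepsilon}\ge0 .
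\]
\end{definition}

All statements about existence, nonexistence and uniqueness refer to this class of linear feedback rules, identified up to null sets.

\medskip
\noindent{\bf Discounting.} A \emph{discount function} is a positive function $\alpha\in C^2([0,\infty))$ with $\alpha(0)=1$. Its discount rate is $-\alpha'/\alpha$. Present bias means that this rate is nonincreasing, that is, that $\alpha$ is log-convex; we assume this only where stated. We write
\[
r_i=-\alpha_i'(0),\qquad \bar\alpha=\tfrac12(\alpha_1+\alpha_2),\qquad \Delta=\alpha_2-\alpha_1 .
\]
The pair $(\alpha_1,\alpha_2)$ is \emph{viable} if every admissible game has an equilibrium.

Let $(p*g)(\tau)=\int_0^\tau p(\sigma)g(\tau-\sigma)\,d\sigma$. If $g,h$ are $C^1$ and $g(0)=1$, there is exactly one continuous function $p$ such that
\begin{equation}\label{kernel}
h=h(0)\,g+p*g .
\end{equation}
Indeed, \eqref{kernel} is equivalent to the linear Volterra equation $p+p*g'=h'-h(0)g'$. We call $p$ the \emph{kernel of $h$ relative to $g$}.

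\section{The Equilibrium Riccati Equation}

\subsection{Verification and local well-posedness}

Given $\Theta$, set
\[
A_\Theta=A+B_1\Theta_1+B_2\Theta_2,\qquad F=Q-\Theta_1^\top\Theta_1+\Theta_2^\top\Theta_2,\qquad
\cL M=A_\Theta^\top M+MA_\Theta+C^\top MC .
\]
Let $\Phi(s,t)$ be the fundamental matrix of the closed-loop state equation, and put
\[
\cT_{t,s}M=\E\big[\Phi(s,t)^\top M\Phi(s,t)\big].
\]
These maps preserve positive semidefiniteness and positive definiteness, and $\cT_{t,s}\cT_{s,s'}=\cT_{t,s'}$. For a continuous weight function $h$, the value of the resulting payoffs is the matrix
\[
V_h(t)=h(T-t)\,\cT_{t,T}G+\int_t^Th(s-t)\,\cT_{t,s}F(s)\,ds .
\]
If $h$ is $C^1$, differentiation gives
\begin{equation}\label{diff}
-\dot V_h=\cL V_h+h(0)F+V_{h'},\qquad V_h(T)=h(0)G .
\end{equation}
The \emph{equilibrium Riccati equation} (ERE) is the following system for continuous symmetric matrix functions $P_1,P_2$:
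\begin{equation}\label{ERE}
P_1=V_{\alpha_1},\quad P_2=V_{\alpha_2},\qquad\text{where}\quad\Theta_1=B_1^\top P_1,\quad\Theta_2=-B_2^\top P_2 .
\end{equation}
It involves $B_i$ only through $N_i$. Throughout, we write
\[
D=P_2-P_1,\qquad\bar P=\tfrac12(P_1+P_2),\qquad \cR(P)=A^\top P+PA+C^\top PC+Q-P(N_2-N_1)P .
\]
Substituting the feedback rules into \eqref{diff}, we obtain
\begin{equation}\label{ODE}
-\dot P_1=\cR(P_1)+DN_2D+V_{\alpha_1'},\qquad
-\dot P_2=\cR(P_2)-DN_1D+V_{\alpha_2'},\qquad P_i(T)=G .
\end{equation}

\begin{proposition}[\bf Verification and local well-posedness]\label{prop:ver}
In any game, the equilibria are exactly the pairs $\Theta$ obtained from solutions of \eqref{ERE} on $[0,T]$. On any interval $[t_0,T]$ there is at most one solution. If there is none on $[0,T]$, then there is an unbounded solution on $(t^*,T]$ for some $t^*\in[0,T)$.
\end{proposition}

\subsection{Escalation}

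The number $D(t)[x]$ is the opponent's loss minus the proponent's gain. If it is ever negative, a cheap instrument available to both sides at earlier dates produces unbounded lobbying.

\begin{lemma}[\bf Escalation]\label{lem:esc}
Suppose that \eqref{ERE} has a solution on $[t_0,T]$, where $t_0>0$, and that $D(t_0)[e]<0$ for a unit vector $e$. On $[0,t_0)$, replace the coefficients by $A=C=Q=0$ and $N_1=N_2=Lee^\top$. For all large $L$, the modified game has no equilibrium.
\end{lemma}

\section{Two-Person Games with One State Variable}

\begin{theorem}[\bf Existence in dimension one]\label{thm:scalar}
Fix $T$ and two discount functions. Every admissible game with $n=1$ and horizon $T$ has an equilibrium if and only if $\alpha_1\le\alpha_2$ on $[0,T]$.
\end{theorem}

In particular, the original lobbying model with $R\le1$ has a unique equilibrium whenever $\alpha_1\le\alpha_2$.

The proof uses the fact that, for numbers, $0\le P_1\le P_2$ makes the flow $F=Q+P_2N_2P_2-P_1N_1P_1$ nonnegative. For matrices this fails. With several issues, there can be states at which the proponent pays for lobbying and the opponent does not respond. Payoff streams then change sign, and comparing the two players date by date is no longer sufficient.

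\section{Two-Person Games with Several State Variables}

\subsection{The existence criterion}

\begin{theorem}[\bf Characterization of viable pairs]\label{thm:main}
Let $\alpha_1,\alpha_2$ be discount functions with $r_1\ne r_2$. The following are equivalent.
\begin{itemize}
\item[\rm(i)] Every admissible game has an equilibrium.
\item[\rm(ii)] Every game with $C=0$ and $B_1=B_2$ has an equilibrium.
\item[\rm(iii)] There is $\mu\ge0$ such that, for $g=\bar\alpha-\mu\Delta$, the continuous functions $k$ and $\chi$ defined by
\begin{equation}\label{crit}
g'=g'(0)\,g+k*g,\qquad \Delta=\chi*g
\end{equation}
are nonnegative on $[0,\infty)$.
\end{itemize}
Under {\rm(iii)}, the equilibrium of each admissible game is unique and satisfies $D\ge0$ and $\bar P-\mu D>0$.
\end{theorem}

One may read $g$ as the discount function of an outside observer. The condition $k\ge0$ says that the observer puts nonnegative weight on the total welfare of each of her future selves. The condition $\chi\ge0$ says that the gap between the players' valuations is a nonnegative combination of the observer's future valuations. For $\mu=1/2$, the observer is the proponent.

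\begin{remark}\label{rem}
For a game with horizon $T$, the proof of existence uses the signs of $k$ and $\chi$ only on $[0,T]$. The proof that (ii) implies (iii) uses only $\alpha_1\ne\alpha_2$. Equal discount functions are always viable, because then $F=Q+P_2(N_2-N_1)P_2\ge0$ and the bound in the proof of Theorem~\ref{thm:scalar} applies in any dimension. The only undecided pairs are therefore those that satisfy (iii) and have $\alpha_1\ne\alpha_2$ but $r_1=r_2$.
\end{remark}

\subsection{Short lobbying campaigns}

To prove necessity, we use games in which all activity is concentrated near finitely many dates. In this subsection, dates are measured backward from maturity, so a larger $\tau$ is an earlier moment.

A \emph{program} of dimension $n$ is a finite list $(\tau_j,Q_j,M_j)_{j=1}^J$, where $\tau_1\le\dots\le\tau_J$ are real numbers and $Q_j,M_j$ are positive semidefinite $n\times n$ matrices. It generates symmetric matrices $F_1,\dots,F_J$ recursively. Put
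\[
\bar P_j=\sum_{l<j}\bar\alpha(\tau_j-\tau_l)F_l,\qquad D_j=\sum_{l<j}\Delta(\tau_j-\tau_l)F_l,
\]
and let $F_j=Y_j(1)$, where $Y_j$ solves the linear equation
\begin{equation}\label{step}
Y_j'=Q_j+D_jM_j(\bar P_j+Y_j)+(\bar P_j+Y_j)M_jD_j,\qquad Y_j(0)=0 .
\end{equation}
A step with $M_j=0$ is a lump-sum payoff $F_j=Q_j$. A step with $Q_j=0$ represents a short campaign in which both players have the same cheap instrument. It gives
\begin{equation}\label{campaign}
\bar P_j+F_j=e^{D_jM_j}\,\bar P_j\,e^{M_jD_j}.
\end{equation}

\begin{lemma}[\bf From programs to games]\label{lem:real}
Suppose that, for a program of dimension $n$ and some $\tau\ge\tau_J$, the matrix $\sum_j\Delta(\tau-\tau_j)F_j$ is not positive semidefinite. Then some game of dimension $n$ with $C=0$ and $B_1=B_2$ has no equilibrium.
\end{lemma}

A program and a vector $x\in\R^n$ define a \emph{payoff stream}, the signed measure $f=\sum_jF_j[x]\,\delta_{\tau_j}$. We write
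\[
(h*f)(\tau)=\sum_{\tau_j\le\tau}h(\tau-\tau_j)F_j[x].
\]
Let $\cA_\tau$ be the set of streams obtained from programs of any dimension with $\tau_J\le\tau$. Two programs can be run on the two factors of a direct sum, with their steps merged in order of date, and they do not interact. Hence $\cA_\tau$ is a convex cone. These cones increase with $\tau$, are translates of one another, and contain $\delta_\sigma$ for every $\sigma\le\tau$.

\begin{lemma}[\bf Exchange of values]\label{lem:exch}
Let $f,\tilde f\in\cA_\tau$ satisfy $0<(\Delta*f)(\tau)<(\Delta*\tilde f)(\tau)$. Then
\[
f+c\,\delta_\tau\in\cA_\tau,\qquad\text{where}\quad c=(\bar\alpha*\tilde f)(\tau)-(\bar\alpha*f)(\tau).
\]
If $f$ and $\tilde f$ come from programs of dimensions $n$ and $\tilde n$, the new stream comes from one of dimension $n+\tilde n$.
\end{lemma}

The constant $c$ may be negative. Linking two issues can therefore replace the current value of one by the lower value of the other, while leaving its future payoffs unchanged.

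\subsection{Standard discount functions}

The criterion can often be checked without computing the kernels.

\begin{lemma}[\bf Sign of a kernel]\label{lem:kaluza}
Let $g$ be a log-convex discount function and let $h$ be $C^1$. If $h/g$ is nondecreasing, then the kernel of $h$ relative to $g$ is nonnegative. This applies in particular to $h=g'$.
\end{lemma}

\begin{corollary}\label{cor}
Assume $r_1\ne r_2$.
\begin{itemize}
\item[\rm(a)] If $\alpha_1$ is log-convex and $-\alpha_2'/\alpha_2\le-\alpha_1'/\alpha_1$ everywhere, the pair is viable.
\item[\rm(b)] If $\alpha_1$ is log-convex and $\inf\alpha_1/\alpha_2=0$, the pair is viable if and only if the kernel of $\alpha_2$ relative to $\alpha_1$ is nonnegative.
\item[\rm(c)] If $\alpha_1(\tau)=\omega\alpha_2(\tau)+(1-\omega)e^{-\beta\tau}$, where $0\le\omega<1$ and $-\alpha_2'/\alpha_2\le\beta$ everywhere, the pair is viable.
\end{itemize}
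\end{corollary}

Part (c) shows why $\mu$ must be left free. The choice $\mu=1/2$ gives $k(0)=\alpha_1''(0)-r_1^2$, which can be negative there.

\begin{proposition}[\bf Hyperbolic discounting and mixtures of exponentials]\label{prop:families}
{\rm(a)} Let $\alpha_i(\tau)=(1+r_i\tau/p_i)^{-p_i}$ with $r_i,p_i>0$ and $r_1\ne r_2$. The pair is viable if and only if $r_1>r_2$ and $p_1\ge p_2$.

{\rm(b)} Let $\alpha_i(\tau)=\lambda_ie^{-\rho_i\tau}+(1-\lambda_i)e^{-\gamma_i\tau}$ with $\gamma_i>\rho_i>0$ and $0<\lambda_i<1$. Suppose that exactly one of the three parameters differs between the players.
\begin{itemize}
\item If it is $\lambda$, the pair is viable if and only if $\lambda_1<\lambda_2$.
\item If it is $\rho$, the pair is viable if and only if $\rho_1>\rho_2$.
\item If it is $\gamma$, the pair is not viable. When $\gamma_1>\gamma_2$, every admissible game with $n=1$ has an equilibrium, but some admissible game with $n=2$ has none.
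\end{itemize}
\end{proposition}

\subsection{Games without the cost condition}

When the discount rates of the two players are separated, \eqref{cost} can be replaced by the solvability of one classical zero-sum Riccati equation. For a constant $\rho$, let $P^\rho$ denote the maximal solution of
\[
-\dot P=\cR(P)-\rho P,\qquad P(T)=G .
\]

\begin{theorem}[\bf Existence and bounds for separated discount rates]\label{thm:sep}
Let $\alpha_1$ be log-convex with $-\alpha_1'/\alpha_1\ge\rho'$ everywhere. Let $\alpha_2(\tau)=\int e^{-\varrho\tau}\nu(d\varrho)$, where $\nu$ is a probability measure on $[\rho,\rho']$. Consider any game, admissible or not, for which $P^\rho$ exists on $[0,T]$. Then the game has a unique equilibrium, $P^{r_1}$ exists on $[0,T]$, and
\[
0\le P^{r_1}\le P_1\le P_2\le P^\rho .
\]
\end{theorem}

\subsection{Conclusion}

For lobbyists with different short-run discount rates, the existence of a linear closed-loop equilibrium in all admissible games is decided by the signs of two renewal kernels. With one issue, it is enough that the opponent be more patient date by date. With several issues, the way in which the players differ also matters.

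The games without equilibrium constructed here have time-dependent coefficients, and the general necessity proof does not bound their dimension. We have not determined the exact condition for constant coefficients or for a fixed dimension $n\ge2$. Controlled diffusions, nonlinear feedback rules and the case left in Remark~\ref{rem} also remain to be studied.

\section{Appendix}

The letter $K$ denotes a constant that may change from line to line.

\subsection{Three elementary facts}

For continuous $p$, write $(p\star M)(t)=\int_t^Tp(s-t)\,\cT_{t,s}M(s)\,ds$.

\medskip\noindent{\bf(F1)} \emph{If $p$ is the kernel of $h$ relative to $g$, then $V_h=h(0)V_g+p\star V_g$.}

This follows from Fubini's theorem and $\cT_{t,s}\cT_{s,s'}=\cT_{t,s'}$.

\medskip\noindent{\bf(F2)} \emph{Let $\tilde A$ and $H\ge0$ be bounded, and let $k\ge0$ be continuous. Suppose that a Lipschitz symmetric matrix function $S$ satisfies, on $[t_0,T]$,}
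\[
-\dot S=\tilde A^\top S+S\tilde A+C^\top SC+H+k\star S,\qquad S(T)\ge0 .
\]
\emph{Then $S\ge0$. If $S(T)>0$, then $S>0$.}

Define $\tilde\cT$ as $\cT$, with $\tilde A$ in place of $A_\Theta$. Then
\[
S(t)=\tilde\cT_{t,T}S(T)+\int_t^T\tilde\cT_{t,s}(H+k\star S)(s)\,ds .
\]
The unique solution of this linear Volterra equation is the sum of its Neumann series, all of whose terms are positive semidefinite. Hence $S(t)\ge\tilde\cT_{t,T}S(T)$.

\medskip\noindent{\bf(F3)} \emph{In an admissible game, let a solution of \eqref{ERE} on $(t^*,T]$ satisfy $-P_2\le P_1\le P_2$ and $V_{\alpha_2'}\le KP_2$ on $(t^*,t_1]$, for some $t_1>t^*$. Then it is bounded.}

Indeed $P_2\ge0$ on $(t^*,t_1]$, and \eqref{cost} and \eqref{ODE} give
\[
-\dot P_2\le A^\top P_2+P_2A+C^\top P_2C+Q+KP_2 .
\]
Integrate, take operator norms and apply Gronwall's inequality.

\subsection{Proof of Proposition \ref{prop:ver}}

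Fix a bounded $\Theta$ and $(t,x)$. Let $\Pi$ solve
\[
-\dot\Pi(s)=\cL\Pi(s)+\alpha_1(s-t)F(s),\qquad \Pi(T)=\alpha_1(T-t)G .
\]
Then $\Pi(s)=V_{\alpha_1(s-t+\cdot)}(s)$, so $|\Pi(s)-V_{\alpha_1}(s)|\le K(s-t)$. Let $X$ be the state when Player 1 uses $u$ and Player 2 uses $\Theta_2$, and put $v=u-\Theta_1X$. It\^o's formula gives
\[
J_1^\varepsilon-J_1^0=\E\int_t^{t+\varepsilon}\Big\{2\big\langle(B_1^\top\Pi-\alpha_1(s-t)\Theta_1)X,v\big\rangle-\alpha_1(s-t)|v|^2\Big\}ds .
\]
If $\Theta_1=B_1^\top V_{\alpha_1}$, the matrix multiplying $X$ is $O(\varepsilon)$. Completing the square bounds the integrand above by $K\varepsilon^2|X|^2$, so Player 1's condition holds.

Conversely, choose $u$ so that $v$ is a constant vector. At every Lebesgue point $t$ of $(B_1,\Theta_1)$, Player 1's condition yields
\[
2\big\langle(B_1^\top V_{\alpha_1}-\Theta_1)(t)x,v\big\rangle\le|v|^2\qquad\text{for all }x,v .
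\]
Hence $\Theta_1=B_1^\top V_{\alpha_1}$ almost everywhere. The same argument shows that Player 2's condition is equivalent to $\Theta_2=-B_2^\top V_{\alpha_2}$.

Next, \eqref{ERE} is equivalent to \eqref{ODE}: if \eqref{ODE} holds, then $M=P_i-V_{\alpha_i}$ solves $-\dot M=\cL M$ with $M(T)=0$. The right sides of \eqref{ODE} at time $s$ depend only on the restriction of $(P_1,P_2)$ to $[s,T]$. On bounded sets of such functions, they are bounded and Lipschitz for the supremum norm, uniformly in $s$. Gronwall's inequality gives uniqueness. The contraction principle extends a solution to the left by a step depending only on the data and on its supremum norm. This proves the last assertion.\qed

\subsection{Proof of Lemma \ref{lem:esc}}

Suppose that the ERE of the modified game has a solution on $[0,T]$. It agrees with the given one on $[t_0,T]$. For $0\le\tau\le t_0$, put
\[
d(\tau)=-D(t_0-\tau)[e],\qquad \ell(\tau)=\exp\Big(2L\int_0^\tau d\Big),\qquad
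w(\tau)=\frac{\bar P(t_0-\tau)[e]}{\ell(\tau)} .
\]
At time $t_0-\tau$ we have $A_\Theta e=Ld\,e$ and $F[e]=-2Ld\,w\,\ell$. In particular, the line $\R e$ is invariant up to time $t_0$. It follows that
\[
\frac{V_h(t_0-\tau)[e]}{\ell(\tau)}=a_h(\tau)+(h*f)(\tau),\qquad
f=-2Ld\,w,\quad a_h(\tau)=V_{h(\tau+\cdot)}(t_0)[e].
\]
The functions $a_{\bar\alpha}$ and $a_\Delta$ are $C^1$ and do not depend on $L$. Let $p$ and $q$ be the kernels of $\bar\alpha'$ and $\Delta$ relative to $\bar\alpha$. With $z=w-a_{\bar\alpha}=\bar\alpha*f$, we obtain
\[
w'=-2Ld\,w+a_{\bar\alpha}'+\bar\alpha'(0)z+p*z,\qquad d/\ell=-a_\Delta-q*z .
\]

As long as $d\ge0$, the term $-2Ld\,w$ does not increase $|w|$. Gronwall's inequality then gives $|w|\le K$, and hence $|d(\tau)/\ell(\tau)-d(0)|\le K\tau$, with $K$ independent of $L$. Since $d(0)>0$, there is $\tau_0\in(0,t_0]$, independent of $L$, such that $d/\ell\ge d(0)/2$ on $[0,\tau_0]$. On that interval,
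\[
(1/\ell)'=-2Ld/\ell\le-Ld(0).
\]
But $1/\ell$ starts at $1$ and is positive. This is impossible once $Ld(0)\tau_0\ge1$.\qed

\subsection{Proof of Theorem \ref{thm:scalar}}

Suppose that $\Delta(\tau)<0$ for some $\tau\in(0,T)$. Take $G=1$ and all other coefficients zero on $[T-\tau,T]$. Then $D(T-\tau)=\Delta(\tau)<0$, and Lemma~\ref{lem:esc} gives an admissible scalar game without equilibrium.

Now let $\Delta\ge0$ on $[0,T]$, and consider a solution on a compact interval $[t_0,T]$. We have
\[
F=Q+(N_2-N_1)P_2^2+2N_1D\bar P,
\]
so the negative parts satisfy $F^-\le K(D^-+\bar P^-)$. The values $D=V_\Delta$ and $\bar P=V_{\bar\alpha}$ have nonnegative weight functions, so
\[
D^-(t)+\bar P^-(t)\le K\int_t^TF^-(s)\,ds .
\]
Gronwall's inequality gives $F\ge0$. On the maximal interval of existence we therefore have $0\le P_1\le P_2$ and $V_{\alpha_2'}\le\max_{[0,T]}(|\alpha_2'|/\alpha_2)\,P_2$. Fact (F3) and Proposition~\ref{prop:ver} complete the proof.\qed

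\subsection{Proof of Lemma \ref{lem:real}}

Translate the dates so that $\tau_1=0$. For $\varepsilon\ge0$ and $\theta\in(j-1,j]$, put $\sigma_\varepsilon(\theta)=\tau_j+\varepsilon\theta$. Consider on $(0,J]$ the Volterra system
\begin{align*}
Z_i(\theta)&=\varepsilon\,\alpha_i(\sigma_\varepsilon(\theta))\,I+\int_0^\theta\alpha_i\big(\sigma_\varepsilon(\theta)-\sigma_\varepsilon(\vartheta)\big)H(\vartheta)\,d\vartheta,\qquad i=1,2,\\
H&=Q_j+Z_2M_jZ_2-Z_1M_jZ_1\quad\text{on }(j-1,j].
\end{align*}
By \eqref{step}, for $\varepsilon=0$ it has the bounded solution
\[
Z_i(\theta)=\bar P_j+\tfrac12(-1)^iD_j+Y_j(\theta-j+1),\qquad\theta\in(j-1,j],
\]
and then $\int_{j-1}^jH=F_j$. As $\varepsilon\downarrow0$, the kernels and the free terms converge uniformly. Truncating the quadratic terms outside a large ball and applying Gronwall's inequality, we see that for small $\varepsilon>0$ the system has a bounded solution, which converges uniformly to the one above.

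For such $\varepsilon$, let $T=1+\tau+J\varepsilon$, $G=\varepsilon I$ and $C=0$. The map $\sigma_\varepsilon$ is strictly increasing. At the time $T-\sigma_\varepsilon(\theta)$, for $\theta\in(j-1,j]$, set
\[
Q=Q_j/\varepsilon,\qquad B_1=B_2=(M_j/\varepsilon)^{1/2},\qquad F=H(\theta)/\varepsilon .
\]
Set these matrices to zero at all other times. Finally, define
\[
P_i(t)=\alpha_i(T-t)G+\int_t^T\alpha_i(s-t)F(s)\,ds,\qquad A=N_1(P_2-P_1).
\]
Then $P_i(T-\sigma_\varepsilon(\theta))=Z_i(\theta)$, so $F=Q+P_2N_2P_2-P_1N_1P_1$. The choice of $A$ makes $A_\Theta=0$, so $\cT_{t,s}$ is the identity. Thus $(P_1,P_2)$ solves \eqref{ERE} for a game with bounded coefficients.

As $\varepsilon\downarrow0$, the matrix $D(1)$ converges to $\sum_j\Delta(\tau-\tau_j)F_j$. For small $\varepsilon$ it has a negative direction, and Lemma~\ref{lem:esc} applies with $t_0=1$.\qed

\subsection{Proof of Lemma \ref{lem:exch}}

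Take the direct sum of the two programs. Let $x$ and $\tilde x$ be the vectors, one in each factor, that define $f$ and $\tilde f$. Put
\[
D=\sum_j\Delta(\tau-\tau_j)F_j,\qquad \bar P=\sum_j\bar\alpha(\tau-\tau_j)F_j .
\]
Then $\langle Dx,\tilde x\rangle=0$ and $0<D[x]<D[\tilde x]$. So $D$ is an inner product on the plane spanned by $x$ and $\tilde x$.

Append steps $(\tau,0,M^1),\dots,(\tau,0,M^L)$. They leave $D$ unchanged, since $\Delta(0)=0$. By \eqref{campaign}, the matrices they generate add up to $\Psi^\top\bar P\Psi-\bar P$, where $\Psi=e^{M^1D}\cdots e^{M^LD}$. It therefore suffices to find such a product with $\Psi x=\tilde x$.

Let $y$ and $z$ lie in the plane, with $\langle Dy,z\rangle>0$. For $M=\theta zz^\top$,
\[
e^{MD}y=y+\frac{e^{\theta D[z]}-1}{D[z]}\,\langle Dy,z\rangle\,z ,
\]
and a suitable $\theta>0$ gives $e^{MD}y=y+z$.

Identify the plane, with the inner product $D/D[x]$, with $\mathbb C$, so that $x=1$ and $\tilde x=i\varrho$ with $\varrho>1$. Let $\zeta=\varrho^{1/L}e^{i\pi/(2L)}$. Then
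\[
\operatorname{Re}\zeta=1+L^{-1}\log\varrho+O(L^{-2})>1
\]
for large $L$. The inner product of $\zeta^l$ with $\zeta^{l+1}-\zeta^l$ equals $|\zeta|^{2l}(\operatorname{Re}\zeta-1)>0$. Hence, for $0\le l<L$, we can choose $M^{L-l}\ge0$ so that $e^{M^{L-l}D}$ sends $\zeta^l$ to $\zeta^{l+1}$. Then $\Psi x=\zeta^L=\tilde x$.\qed

\subsection{Proof of Theorem \ref{thm:main}}

Clearly (i) implies (ii). Uniqueness is part of Proposition~\ref{prop:ver}.

\medskip\noindent{\bf (iii) implies (i).} Consider the maximal solution of \eqref{ERE} in an admissible game. Put
\[
S=V_g=\bar P-\mu D,\qquad a=\mu+\tfrac12,\qquad b=\mu-\tfrac12 .
\]
Then $P_2=S+aD$, $P_1=S+bD$ and $|b|\le a$. Expanding the flow gives
\begin{equation}\label{flow}
F=Q+D(a^2N_2-b^2N_1)D+\Lambda^\top S+S\Lambda,\qquad \Lambda=(aN_2-bN_1)D+\tfrac12(N_2-N_1)S .
\end{equation}
By \eqref{cost}, $a^2N_2-b^2N_1\ge0$. By \eqref{diff}, \eqref{crit} and (F1),
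\[
-\dot S=\cL S+F+g'(0)S+k\star S,\qquad S(T)=G,\qquad D=\chi\star S .
\]
Apply (F2) on compact subintervals, with $\tilde A=A_\Theta+\Lambda+\frac12g'(0)I$. We obtain $S>0$, and then $D\ge0$. Consequently
\begin{equation}\label{order}
-P_2\le P_1\le P_2,\qquad S+D\le2P_2 .
\end{equation}

Suppose that the solution is unbounded on $(t^*,T]$. Since $\chi(0)=r_1-r_2\ne0$, we have $\chi(0)>0$. Choose $\eta>0$ such that $t^*+2\eta<T$ and $\chi\ge\chi(0)/2$ on $[0,2\eta]$. Let $t_1=t^*+\eta$. Because $S>0$, there is a constant $K$ with
\[
\int_{t_1+\eta}^T\cT_{t_1,s}S(s)\,ds\le K\int_{t_1}^{t_1+\eta}\cT_{t_1,s}S(s)\,ds .
\]
Applying the order-preserving map $\cT_{t,t_1}$, we find that for all $t\in(t^*,t_1]$,
\[
(1\star S)(t)\le(1+K)\int_t^{t_1+\eta}\cT_{t,s}S(s)\,ds\le\frac{2(1+K)}{\chi(0)}\,D(t).
\]
Let $p$ be the kernel of $\alpha_2'$ relative to $g$. It is bounded on $[0,T]$, so (F1) and \eqref{order} give
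\[
V_{\alpha_2'}=-r_2S+p\star S\le K(S+D)\le2KP_2\qquad\text{on }(t^*,t_1].
\]
By (F3) the solution is bounded, a contradiction. Proposition~\ref{prop:ver} now gives (i).

\medskip\noindent{\bf (ii) implies (iii).} By Lemma~\ref{lem:real},
\begin{equation}\label{dpos}
(\Delta*f)(\tau)\ge0\qquad\text{for all }\tau\text{ and all }f\in\cA_\tau .
\end{equation}
Taking $f=\delta_0$ shows that $\Delta\ge0$. Fix $\tau_0>0$ with $\Delta(\tau_0)>0$, and define
\[
\mu=\inf\Big\{\frac{(\bar\alpha*f)(\tau)}{(\Delta*f)(\tau)}\ :\ f\in\cA_\tau,\ (\Delta*f)(\tau)>0\Big\}.
\]
The stream $\delta_{\tau-\tau_0}$ is eligible, so $\mu<\infty$. By translation, $\mu$ does not depend on $\tau$.

\smallskip\noindent\emph{Step 1: $\mu\ge0$.} Otherwise, some $\tilde f$ has a negative ratio. Apply Lemma~\ref{lem:exch} to $f=\delta_{\tau-\tau_0}$ and large multiples of $\tilde f$. It gives $f+c\delta_\tau\in\cA_\tau$ for arbitrarily negative $c$. Then \eqref{dpos} at the date $\tau+\tau_0$ reads $\Delta(2\tau_0)+c\Delta(\tau_0)\ge0$, which is impossible.

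\smallskip\noindent\emph{Step 2: resetting a stream.} Let $f\in\cA_\tau$ with $(\Delta*f)(\tau)>0$, and let $\mu'>\mu$. We claim that
\begin{equation}\label{reset}
f-\big((\bar\alpha-\mu'\Delta)*f\big)(\tau)\,\delta_\tau\in\cA_\tau .
\end{equation}
Choose $\tilde f\in\cA_\tau$ with ratio below $\mu'$. Scale it so that $(\Delta*\tilde f)(\tau)$ exceeds $(\Delta*f)(\tau)$, but by so little that $(\bar\alpha*\tilde f)(\tau)<\mu'(\Delta*f)(\tau)$. Applying Lemma~\ref{lem:exch} and adding a positive multiple of $\delta_\tau$ gives \eqref{reset}.

Now put $g=\bar\alpha-\mu\Delta$. Let $\bar\cA_\tau$ be the set of limits of sequences in $\cA_\tau$ whose members are supported on a common finite set. These sets increase with $\tau$. For every $f\in\bar\cA_\tau$,
\begin{equation}\label{closed}
(g*f)(\tau)\ge0,\qquad(\Delta*f)(\tau)\ge0,\qquad f-(g*f)(\tau)\,\delta_\tau\in\bar\cA_\tau .
\end{equation}
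To see this, take a sequence $f_l\to f$ as in the definition, and replace $f_l$ by $f_l+l^{-1}\delta_{\tau-\tau_0}$. Then $(\Delta*f_l)(\tau)>0$ by \eqref{dpos}. Use the definition of $\mu$ and \eqref{reset} with $\mu'=\mu+1/l$, and let $l\to\infty$.

\smallskip\noindent\emph{Step 3: repeated resetting.} Let $k$ and $\chi$ be given by \eqref{crit}. Fix $U>0$, and let $\eta\in(0,U)$. Define
\[
f^0=\delta_0,\qquad f^j=f^{j-1}-(g*f^{j-1})(j\eta)\,\delta_{j\eta}\quad(j\ge1).
\]
By \eqref{closed}, $f^j\in\bar\cA_\tau$ for all $\tau\ge j\eta$. Put $y(\tau)=(g*f^j)(\tau)$ for $j\eta\le\tau<(j+1)\eta$. Later atoms do not affect earlier values, so $y=g*f^j$ on all of $[0,(j+1)\eta)$. Thus \eqref{crit} and \eqref{closed} give
\[
y\ge0,\qquad \chi*y\ge0,\qquad y(0)=1,\qquad y(j\eta)=0\quad(j\ge1),
\]
and $y'=g'(0)y+k*y$ between grid points. Therefore
\begin{equation}\label{y}
y(\tau)=\int_{j\eta}^\tau e^{g'(0)(\tau-\sigma)}(k*y)(\sigma)\,d\sigma,\qquad j\eta\le\tau<(j+1)\eta,\quad j\ge1 .
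\end{equation}

Let $m(\tau)=\int_0^\tau y$, and note that $m(\eta)>0$. By \eqref{y}, $m'\le K\eta\,m$ on $[\eta,U]$, with $K$ independent of $\eta$. Hence $m(U)\le e^{K\eta U}m(\eta)$. The nonnegative function $y/m(\eta)$ thus has mass $1$ on $[0,\eta]$ and mass $O(\eta)$ on $[\eta,U]$. It follows that, for every continuous $p$,
\[
\sup_{\eta\le\tau\le U}\Big|\frac{(p*y)(\tau)}{m(\eta)}-p(\tau)\Big|\longrightarrow0\qquad\text{as }\eta\downarrow0 .
\]
With $p=\chi$, we obtain $\chi\ge0$ on $(0,U)$. If $k(\tau)<0$ for some $\tau\in(0,U)$, then for small $\eta$ we have $k*y<0$ on the whole grid interval containing $\tau$. By \eqref{y}, $y$ is negative inside that interval, a contradiction. Since $U$ is arbitrary and the kernels are continuous, (iii) follows.\qed

\subsection{Proof of Lemma \ref{lem:kaluza}}

Divide \eqref{kernel} by $g$ and differentiate. This gives
\[
p(\tau)=g(\tau)\Big(\frac hg\Big)'(\tau)+\int_0^\tau g(\tau-\sigma)\Big[\frac{g'}g(\tau)-\frac{g'}g(\tau-\sigma)\Big]p(\sigma)\,d\sigma .
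\]
The free term and the integral kernel are nonnegative, and so is every term of the Neumann series for $p$.\qed

\subsection{Proof of Corollary \ref{cor}}

For $\mu=1/2$ we have $g=\alpha_1$, and $\chi$ is the kernel of $\alpha_2$ relative to $\alpha_1$. Lemma~\ref{lem:kaluza} and Theorem~\ref{thm:main} give (a) and the sufficiency in (b).

For the necessity in (b), take $\mu$ from Theorem~\ref{thm:main}. Since $k\ge0$, the first equation in \eqref{crit} implies $g>0$. As $g=(\mu+\frac12)\alpha_1-(\mu-\frac12)\alpha_2$ and $\inf\alpha_1/\alpha_2=0$, this forces $c:=\frac12-\mu\ge0$. Then $g=\alpha_1+c\Delta$, so $\Delta=\chi*\alpha_1+c\,\chi*\Delta$. Iterating,
\[
\Delta=\big(\chi+c\,\chi*\chi+c^2\chi*\chi*\chi+\cdots\big)*\alpha_1 .
\]
The series converges locally uniformly and is nonnegative.

For (c), take $\mu=(1+\omega)/(2(1-\omega))$. Then $g(\tau)=e^{-\beta\tau}$, $k=0$ and $\chi=(1-\omega)(\alpha_2'+\beta\alpha_2)\ge0$.\qed

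\subsection{Proof of Proposition \ref{prop:families}}

All the functions involved are log-convex, and $r_1\ne r_2$ in every case. By Theorem~\ref{thm:scalar}, viability requires $\alpha_1\le\alpha_2$. This proves the necessity of the stated inequalities and excludes $\gamma_1<\gamma_2$.

In (a), the discount rates are $(1/r_i+\tau/p_i)^{-1}$, so Corollary~\ref{cor}(a) gives sufficiency. In (b), if $\lambda_1<\lambda_2$, use Corollary~\ref{cor}(c) with $\omega=\lambda_1/\lambda_2$ and $\beta=\gamma$.

If $\rho_1>\rho_2$, take $\mu=1/2$ and put $b_i=\lambda\gamma+(1-\lambda)\rho_i$. Lemma~\ref{lem:kaluza} gives $k\ge0$. The Laplace transform of $\chi$ is
\[
\frac{(\xi+b_2)(\xi+\rho_1)}{(\xi+\rho_2)(\xi+b_1)}-1 .
\]
Since $b_1>b_2>\rho_2$,
\[
\chi(\tau)=(\rho_1-\rho_2)\Big[\frac{b_2-\rho_2}{b_1-\rho_2}\big(e^{-\rho_2\tau}-e^{-b_1\tau}\big)+\lambda e^{-b_1\tau}\Big]>0 .
\]

Finally, let $\gamma_1>\gamma_2$. Then $\Delta>0$ on $(0,\infty)$, so all admissible scalar games have equilibria. The streams $f=\delta_0$ and $\tilde f=2\Delta(\tau)\Delta(1)^{-1}\delta_{\tau-1}$ come from one-dimensional programs and satisfy the hypothesis of Lemma~\ref{lem:exch} for every $\tau>0$. The resulting two-dimensional program gives
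\[
\big(\Delta*(f+c\delta_\tau)\big)(\tau+1)=\Delta(\tau+1)+2\bar\alpha(1)\Delta(\tau)-\Delta(1)\bar\alpha(\tau).
\]
This is negative for large $\tau$, because $\Delta(\tau)\le e^{-\gamma_2\tau}$, while $\bar\alpha(\tau)\ge\lambda e^{-\rho\tau}$ and $\gamma_2>\rho$. Lemma~\ref{lem:real} provides the required game.\qed

\subsection{Proof of Theorem \ref{thm:sep}}

Work on the maximal interval of existence and take $\mu=1/2$, so that $S=P_1$ and $b=0$ in \eqref{flow}. The term $D(a^2N_2-b^2N_1)D$ is then nonnegative without \eqref{cost}. Lemma~\ref{lem:kaluza} gives $k\ge0$, and (F2) gives $P_1>0$.

For $\varrho\le\rho'$, the function $e^{-\varrho\tau}/\alpha_1(\tau)$ is nondecreasing. By Lemma~\ref{lem:kaluza} and (F1), $V_{e^{-\varrho\,\cdot}}\ge P_1$. Integrating against $\nu$ gives $P_2\ge P_1$ and $V_{\alpha_2'}\le-\rho P_2$. Also, $V_{\alpha_1'}=-r_1P_1+k\star P_1\ge-r_1P_1$. Hence, by \eqref{ODE},
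\[
-\dot P_1\ge\cR(P_1)-r_1P_1,\qquad-\dot P_2\le\cR(P_2)-\rho P_2 .
\]

For symmetric $P,P'$, with $M=P-P'$ and $\tilde A=A-\frac12(N_2-N_1)(P+P')$, we have
\[
\cR(P)-\cR(P')=\tilde A^\top M+M\tilde A+C^\top MC .
\]
So (F2) with $k=0$ is a comparison principle for the constant-rate equations. It gives $0<P_1\le P_2\le P^\rho$, and Proposition~\ref{prop:ver} yields a unique equilibrium on $[0,T]$. It also gives $0\le P^{r_1}\le P_1$ wherever $P^{r_1}$ exists, so that solution is global as well.\qed

\begin{center}\section*{References}\end{center}
{\small
\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

Beno\^it, J.-P., and E. A. Ok, 2007, Delay aversion, \emph{Theoretical Economics} 2, 71--113.

Bj\"ork, T., M. Khapko, and A. Murgoci, 2017, On time-inconsistent stochastic control in continuous time, \emph{Finance and Stochastics} 21, 331--360.

Ekeland, I., and A. Lazrak, 2006, Being serious about non-commitment: subgame perfect equilibrium in continuous time, arXiv:math/0604264.

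Freiling, G., G. Jank, and H. Abou-Kandil, 1996, On global existence of solutions to coupled matrix Riccati equations in closed-loop Nash games, \emph{IEEE Transactions on Automatic Control} 41, 264--269.

Jurkat, W. B., 1954, Questions of signs in power series, \emph{Proceedings of the American Mathematical Society} 5, 964--970.

Kaluza, T., 1928, \"Uber die Koeffizienten reziproker Potenzreihen, \emph{Mathematische Zeitschrift} 28, 161--170.

Lazrak, A., H. Wang, and J. Yong, 2023, Present-biased lobbyists in linear quadratic stochastic differential games, arXiv:2304.11577.

Lehrer, E., and A. Pauzner, 1999, Repeated games with differential time preferences, \emph{Econometrica} 67, 393--412.

L\"u, Q., B. Ma, and H. Wang, 2026a, Stackelberg stochastic linear-quadratic differential games: a closed-loop equilibrium approach, arXiv:2604.22317.

L\"u, Q., B. Ma, and H. Wang, 2026b, Well-posedness of degenerate equilibrium Hamilton--Jacobi--Bellman equations, arXiv:2612.35173.

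Ma, B., and H. Wang, 2024, Solvability of equilibrium Riccati equations: a direct approach, arXiv:2410.06090.

Papavassilopoulos, G. P., and J. B. Cruz, 1979, On the existence of solutions to coupled matrix Riccati differential equations in linear quadratic Nash games, \emph{IEEE Transactions on Automatic Control} 24, 127--129.

Quah, J. K.-H., and B. Strulovici, 2013, Discounting, values, and decisions, \emph{Journal of Political Economy} 121, 896--939.

S\'aez-Mart\'i, M., and J. W. Weibull, 2005, Discounting and altruism to future decision-makers, \emph{Journal of Economic Theory} 122, 254--266.

Strotz, R. H., 1956, Myopia and inconsistency in dynamic utility maximization, \emph{Review of Economic Studies} 23, 165--180.

Sun, J., and J. Yong, 2019, Linear-quadratic stochastic two-person nonzero-sum differential games: open-loop and closed-loop Nash equilibria, \emph{Stochastic Processes and their Applications} 129, 381--418.

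Yong, J., 2017, Linear-quadratic optimal control problems for mean-field stochastic differential equations---time-consistent solutions, \emph{Transactions of the American Mathematical Society} 369, 5467--5523.
\par}

\end{document}
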